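# Learning from a Dense Bias Is Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class is *h-dense* in a target if it contains an $h$-approximation to the target under every distribution. Density has been proposed as a middle ground between assuming a correct bias and assuming nothing. This paper determines its computational cost. For every class closed under complement and irrelevant attributes, the targets of density below $h$ can be learned in polynomial time, over arbitrary instance spaces, if and only if the class can be agnostically learned to error $opt/(2h)+\epsilon$.

The case $h=1/2$ is a polynomial-time reduction from agnostic learning to noise-free learning: a class is agnostically learnable if and only if majority votes of its concepts are *pac*-learnable. Likewise, one-sided agnostic learning is equivalent to *pac*-learning unions, and any *pac*-learner for DNF yields an approximation scheme for agnostically learning conjunctions. For targets defined on the whole Boolean cube, density of conjunctions suffices for efficient learning. Under a lattice assumption, density of halfspaces does not.

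## 1 Introduction

A learner in the model of [Valiant 84] assumes that its target lies in a known class $C$, its *bias*. [Chrisman 89] showed that a failure of this assumption can be made harmless. The learner tests its own output and reports a bad bias if the test fails. That paper also singled out the case which such a test leaves unresolved, where the target is outside $C$ but some concept in $C$ approximates it well. Finding a good hypothesis in this case is now called *agnostic* learning [Kearns *et al.* 94].

Chrisman judged this to be too much to require, and pointed to two more modest extensions of the framework. One is $h$-heuristic learning [Kearns *et al.* 87], in which the approximating concept makes errors of only one kind. The other is $h$-density [Amsterdam 88], in which $C$ approximates the target under *every* distribution. Density appears to be a much stronger promise than the agnostic one. The labels are free of noise, and no reweighting of the instances can make the bias look bad. It is natural to ask how much computation this promise saves.

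A small example suggests the answer. Suppose that a concept $c$ errs on 20% of the positive examples and 20% of the negative ones, with the errors placed by an adversary. Write 10,000 independent examples with the same label side by side, and treat this *bag* as a single instance. Applying $c$ in each position gives 10,000 concepts. On all but an $\exp(-50)$ fraction of bags, at least three quarters of them are right. On those bags the class is $1/4$-dense in a noise-free target. Thus density can be manufactured from noisy data.

This paper turns the example into a reduction and proves the following.

1. Learning up to density $h$ is equivalent to agnostic learning with approximation ratio $1/(2h)$, for classes closed under complement (Theorem 1).
2. $C$ is agnostically learnable if and only if majority votes over $C$ are *pac*-learnable (Corollary 1).
3. $C$ is heuristically learnable if and only if unions over $C$ are *pac*-learnable (Theorem 4).
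4. If DNF is *pac*-learnable, then conjunctions are agnostically learnable to error $(1+\beta)\,opt+\epsilon$ for every fixed $\beta>0$ (Theorem 5).

It has long been known that boosting turns an agnostic learner into a noise-free learner for a larger class. The contribution in these four results is the opposite direction.

Section 2 gives the definitions and Section 3 formulates learning from a dense bias. The main reduction is in Section 3.1. Section 3.2 treats targets defined on the whole cube, and Section 3.3 treats heuristic learning and DNF. Earlier work is discussed in Section 4.

## 2 The Valiant and Agnostic Frameworks

An instance is a vector of $n$ Boolean attributes. A *target* is a function $f:X\to\{0,1\}$, where $X\subseteq\{0,1\}^n$ is its *instance space*. An *example of $f$* is a pair $(x,f(x))$ with $x\in X$. A *concept* is a target whose instance space is the whole cube. For a distribution $D$ on instances, $\mathit{diff}_D(L,f)$ is the probability that $L$ and $f$ disagree, and $D(g)$ is the probability that $g(x)=1$.

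A concept class $C=(C_n)$ is *standard* if:

- its concepts have descriptions of length polynomial in $n$;
- it contains TRUE and FALSE; and
- it allows irrelevant attributes, meaning that for $c\in C_n$ and $1\le i\le N$, the concept $(x_1,\dots,x_N)\mapsto c(x_i)$ is in $C_{nN}$.

Conjunctions, $k$-DNF, decision lists, affine parities and halfspaces are all standard. A class is *symmetric* if it is closed under complement.

Algorithms are randomized, and hypotheses are arbitrary Boolean circuits. An algorithm that exceeds its promised time bound is stopped and made to output FALSE.

**Definition 1** *An algorithm* pac-learns *a set of targets if the following holds for every $f$ in the set and every distribution $D$ on the instance space of $f$. Given $n,\epsilon,\delta$ and independent examples of $f$ drawn from $D$, it outputs with probability at least $1-\delta$ a hypothesis $L$ with $\mathit{diff}_D(L,f)\le\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

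Write $\mathrm{MAJ}(C)$ for the majority votes of an odd number $s$ of concepts from $C_n$, and $\mathrm{OR}(C)$ for the unions of $s$ such concepts. A learner for either class is given $s$ and may take time polynomial in $s$.

For an arbitrary distribution $P$ on $\{0,1\}^n\times\{0,1\}$, let $err_P(L)=\Pr[L(x)\ne y]$ and $opt=\min_{c\in C_n}err_P(c)$.

**Definition 2** *A class $C$ is* $\alpha$-agnostically learnable *if some algorithm, given samples from any $P$, outputs with probability at least $1-\delta$ a hypothesis $L$ with $err_P(L)\le\alpha\cdot opt+\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. When $\alpha=1$, $C$ is* agnostically learnable.

## 3 Learning from a Dense Bias

**Definition 3 (Amsterdam 88)** *A class $C$ is* $h$-dense *in a target $f$ if for every distribution $D$ on the instance space of $f$ there is a $c\in C_n$ with $\mathit{diff}_D(c,f)\le h$.*

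**Lemma 1** *$C$ is $h$-dense in $f$ if and only if there is a distribution $\mu$ on $C_n$ such that $\Pr_{c\sim\mu}[c(x)\ne f(x)]\le h$ for every $x$ in the instance space of $f$.*

**Proof:** Apply the minimax theorem to the finite game in which one player picks $x$, the other picks $c$, and the payoff is 1 exactly when $c(x)\ne f(x)$. □

Our interest is in algorithms whose only assumption is density. In particular, they are not given a description of the instance space. Throughout, $h$ is a rational constant with $0<h\le1/2$.

**Definition 4** *A class $C$ is* learnable up to density $h$ *if some algorithm, given $0<\gamma\le h$,* pac-*learns all targets in which $C$ is $(h-\gamma)$-dense, in time that is also polynomial in $1/\gamma$.*

Amsterdam's model asks for a hypothesis from $C$ with error $h+\epsilon$. For $h<1/2$, an algorithm that achieves this on all such targets can be boosted to satisfy Definition 4, exactly as in the first part of the proof of Theorem 1.

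### 3.1 Achieving Agnostic Accuracy

The reduction has two stages. The first uses a noise-free learner to tell two distributions apart slightly. The second turns that ability into a hypothesis of small error.

Let $\mathcal G$ be a set of pairs $(P_0,P_1)$ of distributions on $\{0,1\}^n$. A *separator of strength $\rho$ for $\mathcal G$* is an algorithm that samples from $P_0$ and $P_1$ and outputs a Boolean circuit $g$. Whenever the pair is in $\mathcal G$, it must achieve $P_1(g)-P_0(g)\ge\rho$ with probability at least $\rho$. The first stage is shown in Figure 1.

> Given a *pac*-learning algorithm $A$, a pattern $t\in\{0,1\}^N$, and samplers for $P_0$ and $P_1$:
>
> 1. To produce a *labelled bag*, choose $y\in\{0,1\}$ uniformly, draw $x_i\sim P_{y\oplus t_i}$ independently for $i=1,\dots,N$, and return $((x_1,\dots,x_N),y)$.
> 2. Run $A$ on labelled bags with $\epsilon=1/8$ and $\delta=1/4$ to obtain $L$.
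> 3. Choose $i\in\{1,\dots,N\}$ uniformly. Draw $x_j\sim P_{1\oplus t_j}$ for $j<i$ and $x_j\sim P_{t_j}$ for $j>i$.
> 4. Output $g(x)=L(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_N)\oplus t_i$.

Figure 1: Construction of Algorithm $A_S$

**Lemma 2** *Let $m\ge1$ bound the running time of $A$ in step 2. Suppose that $A$ learns some target $f$ for which a labelled bag fails to be an example of $f$ with probability at most $1/(8m)$. Then with probability at least $1/(8N)$, the output of $A_S$ satisfies $P_1(g)-P_0(g)\ge1/(4N)$.*

**Proof:** Conditioned on being an example of $f$, a labelled bag is $(x,f(x))$ with $x$ drawn from some distribution $D$. The conditioned and unconditioned laws of $m$ bags are within total variation distance $1/8$. So with probability at least $3/4-1/8>1/2$, we have $\mathit{diff}_D(L,f)\le1/8$. Fix such an $L$. Its error on unconditioned labelled bags is at most $1/4$.

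Let $H_i$ be the probability that $L=1$ when the first $i$ positions are drawn as for label 1 and the rest as for label 0. The error bound says that $H_N-H_0\ge1/2$. Given the index $i$ in step 3, the expectation of $P_1(g)-P_0(g)$ is $H_i-H_{i-1}$, for either value of $t_i$. Hence its overall expectation is at least $1/(2N)$. As it never exceeds 1, it is at least $1/(4N)$ with probability at least $1/(4N)$. □

Now put
$$\sigma=\begin{cases}2h&\text{if $C$ is symmetric,}\\ h/(1-h)&\text{otherwise.}\end{cases}$$
For $0<\gamma<\sigma$, let $\mathcal G_\gamma$ be the set of pairs for which some $c\in C_n$ has
$$a+b\le\sigma-\gamma,\qquad\text{where } a=P_0(c)\text{ and } b=1-P_1(c).$$

**Lemma 3** *Let $C$ be standard and $N$ even. If $C$ is symmetric, let $t$ have $N/2$ ones; otherwise let $t=0$. For every pair in $\mathcal G_\gamma$ there is a target $f$ on $nN$ attributes such that $C$ is $(h-\gamma/8)$-dense in $f$, and a labelled bag fails to be an example of $f$ with probability at most $\exp(-N\gamma^2/32)$.*

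**Proof:** We first give a distribution $\mu$ on $C_{nN}$ whose expected error on a bag of either label is at most $h-\gamma/4$.

If $C$ is symmetric, choose $i$ uniformly and use the concept $c(x_i)\oplus t_i$. For either label, half of the positions err with probability $a$ and half with probability $b$. The expected error is $(a+b)/2\le h-\gamma/2$.

Otherwise, assume $a\ge b$; the other case is the same with TRUE in place of FALSE. With probability $\lambda=1/(1+a-b)$ use $c(x_i)$ for a uniform $i$, and with the remaining probability use FALSE. The expected error is $\lambda a$ for label 0, and $1-\lambda(1-b)=\lambda a$ for label 1. Moreover,
$$\frac{a}{1+a-b}\le\frac{a+b}{1+a+b}\le\frac{\sigma}{1+\sigma}-\frac\gamma4=h-\frac\gamma4. \tag{1}$$
The first inequality in line 1 is equivalent to $b(1-a-b)\ge0$. The second holds because $z/(1+z)$ has derivative at least $1/4$ on $[0,1]$.

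Let $\phi(x,y)=\Pr_{c'\sim\mu}[c'(x)\ne y]$, and let $X_y$ be the set of bags with $\phi(x,y)\le h-\gamma/8$. Since $\phi(x,0)+\phi(x,1)=1$ and $h\le1/2$, the sets $X_0$ and $X_1$ are disjoint. Define $f=y$ on $X_y$. By Lemma 1, $C$ is $(h-\gamma/8)$-dense in $f$.

Given $y$, the quantity $\phi(x,y)$ is an average of $N$ independent variables in $[0,1]$, and its mean is at most $h-\gamma/4$. Hoeffding's inequality gives $\Pr[x\notin X_y]\le\exp(-2N(\gamma/8)^2)$. □

The second stage maintains a real-valued function $F$ and uses it to reweight the examples. Its notation is collected in Figure 2 and the algorithm is in Figure 3. The algorithm does not know whether the current pair is in $\mathcal G$. As in bias evaluation, it runs the separator anyway and tests what comes back.

| Symbol | Meaning |
|---|---|
| $\hat y$ | The signed label $2y-1$. |
| $L$ | The current hypothesis: $L(x)=1$ iff $F(x)>0$. |
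| $\omega(z)$ | $\min(1,\max(0,1-z))$. |
| $w(x,y)$ | The weight $\omega(\hat yF(x))$. |
| $W_j$ | The weight of label $j$: $E_P[w\cdot1_{y=j}]$. |
| $W$ | $\min(W_0,W_1)$. |
| $P_j^w$ | The distribution giving $x$ mass $P(x,j)\,w(x,j)/W_j$. |
| $gain(g)$ | $E_P[w\,\hat y\,g(x)]$. |

Figure 2: Notation

> Given a separator of strength $\rho$, an accuracy $\epsilon$, and a sampler for $P$, set $\tau=\epsilon\rho/6$ and $F=0$. Repeat the following for at most $1+\tau^{-2}$ rounds, then output $L$.
>
> 1. Take as candidates the functions $1$, $-1$ and $1-2L$, and the outputs of repeated runs of the separator on $(P_0^w,P_1^w)$. Draw from $P_j^w$ by rejection sampling, and abandon a run if a draw takes too long.
> 2. Estimate the gain of every candidate to within $\tau$ on fresh examples.
> 3. If some candidate $g$ has an estimate of at least $2\tau$, replace $F$ by $F+\tau g$. Otherwise stop.

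Figure 3: Construction of Algorithm $A_R$

**Lemma 4** *Given a separator of strength $\rho$ for $\mathcal G$ with running time $T$, algorithm $A_R$ can be run in time polynomial in $n,T,1/\rho,1/\epsilon,1/\delta$ so that, with probability at least $1-\delta$, when it ends:*

1. *$w=1$ on every example that $L$ misclassifies;*
2. *$err_P(L)\le W+\epsilon$;*
3. *either $W<\epsilon$ or $(P_0^w,P_1^w)\notin\mathcal G$.*

**Proof:** Let $\delta'=\delta/(3+3\tau^{-2})$. In each round, make $K=\lceil\rho^{-1}\ln(1/\delta')\rceil$ runs, allow $\lceil\epsilon^{-1}\ln(KT/\delta')\rceil$ attempts per draw, and use $O(\tau^{-2}\log(K/\delta'))$ examples in step 2. By a union bound, with probability at least $1-\delta$ the following hold in all rounds:

- every estimate is within $\tau$ of the truth;
- if $W\ge\epsilon$ and the pair is in $\mathcal G$, then some run returns $g$ with $P_1^w(g)-P_0^w(g)\ge\rho$.

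Assume both. The running time is polynomial, because the circuit for $F$ can reuse the circuits of earlier rounds.

Let $\psi(z)=\int_z^\infty\omega$ and $\Phi(F)=E_P[\psi(\hat yF(x))]$. Then $\Phi\ge0$ and $\Phi(0)=1/2$. Since $\omega$ is 1-Lipschitz and $|g|\le1$,
$$\Phi(F+\tau g)\le\Phi(F)-\tau\cdot gain(g)+\tau^2/2. \tag{2}$$
An accepted candidate has gain at least $\tau$. By line 2 there are at most $\tau^{-2}$ updates. So the algorithm stops in step 3, in a round where every candidate has gain below $3\tau$.

The first claim holds because $\hat yF(x)\le0$ on a misclassified example. It implies that $gain(1-2L)=2\,err_P(L)-W_0-W_1$. The candidates $\pm1$ show that $|W_1-W_0|<3\tau$. Together these give $err_P(L)<W+3\tau$, which proves the second claim.

If the third claim failed, some candidate would have
$$gain(g)=W_1P_1^w(g)-W_0P_0^w(g)\ge W_1\rho-|W_1-W_0|>\epsilon\rho-3\tau=3\tau,$$
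which is a contradiction. □

**Theorem 1** *Let $C$ be a standard class and $0<h\le1/2$.*

1. *If $C$ is $\frac1{2h}$-agnostically learnable, then it is learnable up to density $h$.*
2. *If $C$ is learnable up to density $h$, then it is $\frac{1-h}{h}$-agnostically learnable.*
3. *If $C$ is symmetric, then it is learnable up to density $h$ if and only if it is $\frac1{2h}$-agnostically learnable.*

**Proof:** For the first part, let $C$ be $(h-\gamma)$-dense in $f$. Let $\mathcal G$ consist of the pairs in which each $P_j$ is supported on $f^{-1}(j)$. On the even labelled mixture of such a pair, $opt\le h-\gamma$. With accuracy $\gamma/2$, the agnostic learner finds with probability at least $1/2$ a hypothesis of error at most
$$\frac{h-\gamma}{2h}+\frac\gamma2\le\frac12-\frac\gamma2.$$
It is therefore a separator of strength $\gamma$ for $\mathcal G$. When $A_R$ is run on examples of $f$, every reweighted pair is in $\mathcal G$. Lemma 4 then forces $W<\epsilon$, so the output has error at most $2\epsilon$.

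For the other two parts, let $A$ learn $C$ up to density $h$. We show that $C$ is $(1/\sigma)$-agnostically learnable. Given $0<\epsilon<1$, set $\gamma=\sigma\epsilon$. Let $m(N)$ be the time bound of $A$ on $nN$ attributes, with slack $\gamma/8$, accuracy $1/8$ and failure probability $1/4$. Since $m(N)$ is polynomial in $nN/\gamma$, there is an even $N=O(\gamma^{-2}\log(2n/\gamma))$ with
$$\exp(-N\gamma^2/32)\le\frac1{8m(N)}. \tag{3}$$
By Lemmas 2 and 3, $A_S$ is a polynomial-time separator of strength $1/(8N)$ for $\mathcal G_\gamma$.

Run $A_R$ with this separator on an arbitrary $P$, and apply Lemma 4. If $W<\epsilon$, then $err_P(L)\le2\epsilon$. Otherwise the final pair is not in $\mathcal G_\gamma$. Since $w\le1$, every $c\in C_n$ then satisfies
$$err_P(c)\ge W_0P_0^w(c)+W_1\bigl(1-P_1^w(c)\bigr)\ge(\sigma-\gamma)W\ge\sigma(W-\epsilon).$$
Thus $W\le opt/\sigma+\epsilon$, and $err_P(L)\le opt/\sigma+2\epsilon$. Rescaling $\epsilon$ completes the proof. □

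At $h=1/2$ both ratios equal 1. Symmetry is then unnecessary, and the theorem can be stated entirely in terms of ordinary concepts.

**Corollary 1** *A standard class $C$ is agnostically learnable if and only if $\mathrm{MAJ}(C)$ is* pac-*learnable.*

**Proof:** By Theorem 1, it suffices to show that learning $\mathrm{MAJ}(C)$ is equivalent to learning up to density $1/2$. A uniformly chosen voter disagrees with a majority of $s$ voters with probability at most $1/2-1/(2s)$. So a learner up to density $1/2$ learns $\mathrm{MAJ}(C)$.

Conversely, let $C$ be $(1/2-\gamma)$-dense in $f$, and draw an odd number $s\ge n/\gamma^2$ of concepts from the distribution of Lemma 1. Their majority errs on a given instance with probability at most $\exp(-2n)<2^{-n}$. Hence some such majority equals $f$ on its whole instance space. □

For example, agnostically learning halfspaces on the cube is equivalent to learning majorities of halfspaces without noise. Also, a majority of polynomially many small circuits is a small circuit, and the same holds for formulas. Taking $C_n$ to be the circuits or formulas of size at most $n$, and padding with irrelevant attributes, shows that *each of these two classes is agnostically learnable if and only if it is* pac-*learnable.*

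### 3.2 Another Look at Density

The instance space built in Lemma 3 depends on the unknown concept. For $h<1/2$, one may ask what changes if density is promised over the whole cube.

Affine parities show that something does change. If $h<1/4$, some parity agrees with the target on any given four points $x,y,z,x\oplus y\oplus z$. The target is then itself affine, and Gaussian elimination learns it. A constant agnostic ratio, on the other hand, would solve the problem of learning parity with a small constant rate of noise. Unless that problem is easy, Theorem 1 needs arbitrary instance spaces.

For conjunctions, the stronger promise gives an efficient algorithm at every $h<1/2$. Recall the *rank* of a decision tree. A leaf has rank 0. An internal node has the larger of its children's ranks if they differ, and their common rank plus one otherwise. Trees of rank $r$ are *pac*-learnable in time polynomial in $n^r$, $1/\epsilon$ and $1/\delta$ [Ehrenfeucht & Haussler 89].

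**Theorem 2** *Let $h<1/2$. Every concept in which conjunctions are $h$-dense has a decision tree of rank at most $\lfloor(1-h)/(1-2h)\rfloor$. Consequently these concepts are* pac-*learnable.*

**Proof:** Let $f$ be such a concept and take $\mu$ from Lemma 1. For a subcube $Z$, let $M(Z)$ be the $\mu$-mass of the conjunctions satisfied somewhere in $Z$. We show by induction on the dimension of $Z$ that, for every integer $r\ge0$,
$$M(Z)<1-h+r(1-2h)$$
implies that $f$ has a tree of rank at most $r$ on $Z$.

This is clear if $f$ is constant on $Z$. Otherwise $Z$ contains points $x,x'$, differing in a single attribute $i$, with $f(x)=1$ and $f(x')=0$. Then $M(Z)\ge1-h$, so $r\ge1$.

Conjunctions of total mass at least $1-2h$ are true at $x$ and false at $x'$. Each contains the literal on attribute $i$ that $x'$ violates, so each is false throughout the half of $Z$ containing $x'$. By induction, that half has a tree of rank at most $r-1$, and the other half has one of rank at most $r$. Branching on attribute $i$ gives rank at most $r$.

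For the whole cube $M\le1$, so $r=\lfloor h/(1-2h)\rfloor+1$ suffices. □

For halfspaces even the stronger promise is not enough. Let $q=q(d)$ satisfy $16\le q\le d^{O(1)}$, and let $\chi$ be a distribution on the integers with $\Pr_{\xi\sim\chi}[|\xi|\ge q/8]\le2^{-d}$. An *LWE sample* for a secret $s\in\mathbb Z_q^d$ is a vector $u\in\mathbb Z_q^{d+1}$ with $u_1,\dots,u_d$ uniform and $u_0=\sum_{i\ge1} s_iu_i+\xi$. The *decision LWE problem* is to distinguish a source of such samples from a source of uniform vectors.

The parameters of [Regev 09] meet these conditions for large $d$. For them the problem has a quantum reduction from worst-case lattice problems, and the best known algorithms take time $2^{\Omega(d)}$.

**Theorem 3** *For every fixed $0<h<1/2$ there is a class $C'$ of polynomial-time evaluable concepts such that:*

1. *halfspaces are $h$-dense in every concept of $C'$;*
2. *if $C'$ is* pac-*learnable, then decision LWE can be solved in time $2^{O(\sqrt d\log d)}$.*

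**Proof:** For an integer $j$, let $dec(j)=1$ if $j\bmod q$ lies in $[q/4,3q/4)$, and $dec(j)=0$ otherwise. Put $s_0=-1$, and let
$$\Delta=\sqrt{(d+1)\ln(2/h)/2},\qquad k=\lceil4\Delta+2\rceil.$$

Use one attribute $z_{S,v}$ for each $S\subseteq\{0,\dots,d\}$ with $|S|\le k$ and each $v\in\mathbb Z_q^S$. There are $n\le(1+(d+1)q)^k=2^{O(\sqrt d\log d)}$ attributes. The *encoding* of $u$ sets $z_{S,v}=1$ exactly when $u$ restricts to $v$ on $S$.

A Boolean vector $z$ is an encoding if and only if
$$z_\emptyset=1,\qquad \sum_{j\in\mathbb Z_q}z_{S\cup\{i\},(v,j)}=z_{S,v}\quad\text{for all } |S|<k,\ i\notin S,\ v\in\mathbb Z_q^S.$$
Indeed, these equations force exactly one $v$ to be selected for each $S$, and force the selections to agree under restriction. Write them as $\ell_0(z)=\ell_1(z)=\dots=0$, where each $\ell_j$ is an integer affine form of absolute value at most $q$ on the cube. The integer affine form $G=\sum_j(q+1)^j\ell_j$ then vanishes exactly on encodings.

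Define $f_s(z)=dec(-\sum_{i=0}^ds_iu_i)$ if $z$ encodes $u$. On all other $z$, let $f_s(z)=1$ exactly when $G(z)>0$. Let $C'$ be the class of all $f_s$.

To prove density, choose $r_0,\dots,r_d\in\mathbb Z_q$ independently and uniformly, and form the integer
$$U=\sum_{i=0}^d\bigl((r_i-s_iu_i)\bmod q\bigr).$$
On the encoding of $u$, we have $f_s=dec(U-\sum_ir_i)$. For each fixed $u$ the summands of $U$ are independent and uniform. By Hoeffding's inequality, $U$ lies within $q\Delta$ of $(d+1)(q-1)/2$ with probability at least $1-h$.

On the integers of this window, the function $j\mapsto dec(j-\sum_ir_i)$ changes value at most $k$ times. So some real polynomial $\pi$ of degree at most $k$ is positive at exactly those integers of the window where the function is 1. Since $U$ is a sum of functions of single coordinates of $u$, $\pi(U)$ is a linear form $p(z)$ in the encoding.

For $\Lambda>\max_z|p(z)|$, consider the halfspace $\Lambda G(z)+p(z)>0$. It always agrees with $f_s$ off the encodings, and it agrees on each encoding with probability at least $1-h$. Lemma 1 gives the first claim.

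For the second claim, turn each sample $u$ into an example as follows. Choose a uniform bit $y$, add $y\lfloor q/2\rfloor$ to $u_0$, and label the encoding of the result by $y$. Run the learner with $\epsilon=\delta=1/10$, and test its hypothesis on a large constant number of fresh examples.

For an LWE source, each example is an example of $f_s$ except with probability $2^{-d}$. Only $2^{O(\sqrt d\log d)}$ are drawn, so with probability $9/10-o(1)$ the hypothesis has error at most $1/10+o(1)$. For a uniform source the labels are independent of the instances, and every hypothesis has error $1/2$. The test distinguishes the two cases. □

The same test works for a learner that only reaches error $h+\epsilon$. Hence, if LWE is this hard, a *pac*-learnable class need not admit an efficient $h$-dense learner in Amsterdam's original sense, however small the constant $h$ is.

### 3.3 Extending the Reduction

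The reduction also applies to the other extension that Chrisman mentions. The definition below is the form of heuristic learning that allows arbitrary hypotheses. It is called *positive reliable* learning in [Kalai *et al.* 12].

**Definition 5** *A class $C$ is* heuristically learnable *if some algorithm, given samples from any $P$, runs in time polynomial in $n,1/\epsilon,1/\delta$ and outputs with probability at least $1-\delta$ a hypothesis $L$ such that:*

1. *$\Pr[L=1,y=0]\le\epsilon$;*
2. *$\Pr[L=0,y=1]\le\Pr[c=0,y=1]+\epsilon$ for every $c\in C_n$ with $\Pr[c=1,y=0]=0$.*

**Theorem 4** *A standard class $C$ is heuristically learnable if and only if $\mathrm{OR}(C)$ is* pac-*learnable. In particular, conjunctions are heuristically learnable if and only if DNF is* pac-*learnable.*

**Proof:** Suppose that $C$ is heuristically learnable and that $f$ is a union of $s$ concepts. If each $P_j$ is supported on $f^{-1}(j)$, then one of these concepts has $P_0(c)=0$ and $P_1(c)\ge1/s$. Run the heuristic learner on the even mixture with accuracy $1/(8s)$. With probability at least $1/2$ it returns $L$ with $P_0(L)\le1/(4s)$ and $P_1(L)\ge3/(4s)$. This is a separator of strength $1/(2s)$, and the first part of the proof of Theorem 1 turns it into a *pac*-learner.

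Conversely, let $A$ learn $\mathrm{OR}(C)$. Let $\mathcal G$ be the set of pairs for which some $c$ has $P_0(c)=0$ and $P_1(c)\ge\epsilon^2$. With pattern $t=0$, a labelled bag fails to be an example of $c(x_1)\vee\dots\vee c(x_N)$ with probability at most $\exp(-\epsilon^2N)$. By Lemma 2, for a suitable polynomial $N$, $A_S$ is a separator of strength $1/(8N)$ for $\mathcal G$.

Obtain $P'$ from $P$ by keeping every negative example and keeping each positive example with probability $\epsilon$. Let $Z\in[\epsilon,1]$ be the probability that an example is kept. Run $A_R$ on $P'$ with accuracy $\epsilon^2$. Since $W_1\le\epsilon/Z$, Lemma 4 gives
$$\Pr_P[L=1,y=0]\le Z\cdot err_{P'}(L)\le Z(W_1+\epsilon^2)\le2\epsilon.$$

Now let $c$ have no false positives, and let $E$ be the event that $y=1$, $c(x)=1$ and $L(x)=0$. If $W<\epsilon^2$, then $P'(E)\le err_{P'}(L)\le2\epsilon^2$. Otherwise the final pair is outside $\mathcal G$. Since $P_0^w(c)=0$, this means $P_1^w(c)<\epsilon^2$. As $w=1$ on $E$, we get $P'(E)\le W_1P_1^w(c)\le\epsilon^2$. In both cases $P(E)=Z\,P'(E)/\epsilon\le2\epsilon$, which gives the second requirement with accuracy $2\epsilon$. □

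A learner for DNF does more than this. The reason is that a target in which conjunctions are dense has DNF approximations whose error falls faster than any chosen power of their size. A $k$-CNF is a conjunction over $(2n)^k$ new attributes, one for each clause of $k$ literals. A union of $s$ such formulas is therefore an $s$-term DNF over those attributes.

**Lemma 5** *Let conjunctions be $h$-dense in $f$, with $h<1/2$. Let $k,s\ge1$ be integers and $R=((1-h)/h)^k$. For every distribution $D$ on the instance space of $f$, some union $f'$ of $s$ $k$-CNFs has*
$$\mathit{diff}_D(f',f)\le\exp(-\sqrt s)+3s^{1-R/4}.$$

**Proof:** Take the OR of $k$ independent conjunctions from the distribution of Lemma 1. By distributivity it is a $k$-CNF. It is false on a given negative instance with probability at least $\theta_0=(1-h)^k$, and on a given positive instance with probability at most $\theta_1=h^k$.

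The AND of $B=\lfloor(\ln s)/(4\theta_1)\rfloor$ independent such formulas is again a $k$-CNF. On a positive instance it is true with probability at least
$$(1-\theta_1)^B\ge\exp(-2\theta_1B)\ge s^{-1/2}.$$
On a negative instance it is true with probability at most $\exp(-\theta_0B)\le3s^{-R/4}$.

Let $f'$ be the OR of $s$ independent copies. It errs on a positive instance with probability at most $\exp(-\sqrt s)$, and on a negative one with probability at most $3s^{1-R/4}$. Averaging over $D$ gives the claim. □

**Theorem 5** *If DNF is* pac-*learnable, then conjunctions are $(1+\beta)$-agnostically learnable for every fixed $\beta>0$. The implication also holds with quasi-polynomial time on both sides.*

**Proof:** We may take $\beta$ rational. Set $h=1/(2+\beta)$, so that $(1-h)/h=1+\beta$. By Theorem 1, it suffices to *pac*-learn the targets in which conjunctions are $h$-dense.

Suppose that on $n'$ attributes and $s$ terms, with parameters $\epsilon/2$ and $\delta/2$, the DNF learner takes at most $Ks^\kappa$ steps. Here $\kappa\ge1$ is a constant, and $K\ge1$ is polynomial in $n'$, $1/\epsilon$ and $1/\delta$. Choose $k$ so that $R\ge4(\kappa+2)$. This choice depends only on $\beta$ and $\kappa$, so $n'=(2n)^k$ is polynomial in $n$.

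For $s$ above a constant, Lemma 5 gives an $s$-term DNF $f'$ over the clause attributes with $\mathit{diff}_D(f',f)\le4s^{-\kappa-1}$. Take also $s\ge8K/(\epsilon\delta)$, and run the DNF learner on examples of $f$. The probability that any of them is not an example of $f'$ is at most $4K/s\le\delta/2$. So with probability at least $1-\delta$, the output is within $\epsilon/2$ of $f'$, and hence within $\epsilon$ of $f$.

Suppose instead that the DNF learner takes $\exp(O(\log^\kappa(n's/\epsilon\delta)))$ steps. Take $s$ to be the larger of $\lceil n/(\epsilon\delta)\rceil$ and a suitable constant, and take $k=O(\log\log s)$ with $R\ge(\log s)^{\kappa+1}$. The learner now takes $\exp(O((k\log s)^\kappa))$ steps. The product of this number and the bound in Lemma 5 is at most $1/(2s)$, so the same argument applies. Finally, line 3 has a solution with $N$ polynomial in $n/\gamma$ when $m$ is quasi-polynomial, so the reduction of Theorem 1 runs in quasi-polynomial time. □

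By adding clause attributes and complementing labels, the conclusion extends to disjunctions, $k$-CNF and $k$-DNF. Passing through density also shows that an approximation ratio for conjunctions can always be improved.

**Corollary 2** *If conjunctions are $\alpha$-agnostically learnable for some constant $\alpha$, then they are $(1+\beta)$-agnostically learnable for every fixed $\beta>0$.*

**Proof:** Take $\alpha\ge1$ and $\beta$ rational. By Theorem 1, conjunctions are learnable up to density $h_0=1/(2\alpha)$. Suppose they are $h$-dense in $f$, where $h=1/(2+\beta)$. For a large odd constant $k$, the majority of $k$ draws from the distribution of Lemma 1 errs on each instance with probability at most $h_0/2$.

A monotone function of $k$ conjunctions is a $k$-CNF. So over the clause attributes, conjunctions are $(h_0/2)$-dense in $f$, and $f$ can be learned. Conjunctions are thus learnable up to density $h$, and Theorem 1 applies again. □

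## 4 Related Work

The implications from agnostic learning to noise-free learning are known, and their proofs are included above for completeness. [Kearns *et al.* 94] showed that an agnostic learner for conjunctions learns DNF. [Feldman 10] treats low-weight thresholds of a general class, and [Kalai *et al.* 12] observed that a one-sided learner for conjunctions is enough for DNF. Lemma 1 is the familiar duality between weak learning and voting [Freund 95]. To my knowledge, the converse directions in Theorems 1, 4 and 5 and Corollary 1 are new.

The closest general reduction is that of [Hopkins *et al.* 22], which derives an agnostic learner from a noise-free learner for the same class. It runs the learner on all labellings of a sample by the class, and is not efficient in general. The example of parities suggests that an efficient reduction must enlarge the class. Corollary 1 identifies an enlargement that is both necessary and sufficient.

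[Vadhan 17] and [Kothari & Livni 18] characterize noise-free and agnostic learning by two different refutation problems. Their method, a hybrid argument in the style of [Goldwasser & Micali 84] followed by boosting, is also the outline of Section 3.1. The added step is the passage to bags, which connects the two kinds of learning. Repetition is a standard way to separate distributions in cryptography [Sahai & Vadhan 03]. Bags also occur in multiple-instance learning, where [Sabato & Tishby 12] reduce in the opposite direction. Lemma 4 adapts the booster of [Kalai & Kanade 09], and a ratio of the form $1/(2h)$ appears in the agnostic boosting results of [Feldman 10].

Reliable learning, with both kinds of one-sided error, is equivalent to two models of learning under distribution shift [Kalai & Kanade 21], [Klivans *et al.* 26]. Theorem 4 connects these models to noise-free learning of unions and intersections.

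The formula in Lemma 5 is a variant of the depth-three approximate majority of [Ajtai 83]. Here the bottom fan-in is kept constant, and the error is balanced against the learner's own sample size. The best unconditional results I know for agnostically learning disjunctions are a ratio of about $n^{1/3}$ in polynomial time [Awasthi *et al.* 10] and ratio 1 in time $2^{\tilde O(n^{1/3})}$ [Diakonikolas *et al.* 25]. Local pseudorandom generators rule out polynomial-time learning of DNF [Daniely & Vardi 21], which is why Theorem 5 also covers quasi-polynomial time.

Hardness of learning halfspaces with noisy labels is due to [Daniely 16] and, under lattice assumptions, to [Diakonikolas *et al.* 22] and [Tiegel 23]. Theorem 3 shares with these works the device of representing a periodic function by a polynomial on a window, which goes back to [Aspnes *et al.* 94]. Its conclusion is of a stronger kind: the labels are free of noise, and the approximation holds under every distribution on the cube.

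## 5 Conclusion

A learner that needs only a dense bias can already handle an arbitrary one, with an approximation ratio set by the density. In the limit, coping with an incorrect bias $C$ is the same computational problem as learning with the correct bias $\mathrm{MAJ}(C)$. For one-sided errors, $\mathrm{OR}(C)$ takes the place of $\mathrm{MAJ}(C)$.

Three gaps remain. Theorem 5 is only a partial converse to the result of Kearns, Schapire and Sellie, because its exponent grows with $1/\beta$. For classes not closed under complement, the two ratios in Theorem 1 differ by the factor $2(1-h)$. Finally, the reductions change the distribution and leave the hypothesis class, so they do not address learning under a fixed distribution or learning with hypotheses from $C$.
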